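\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aQ}{\alpha^{\textup Q}_t(\nu)}
\newcommand{\aW}{\alpha^{\textup W}_t(\nu)}
\newcommand{\aO}{\alpha^{\textup O}_t(\nu)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Shrinkage, Geometry, and the Logistic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On data with a fixed margin $\gamma$, steepest descent on the exponential loss fits $m$ examples in $O(\ln m)$ rounds, whatever the norm. This paper determines the corresponding worst-case exponent for the logistic loss. With shrinkage $\nu$, in every norm, $O(m^{2/(4-\nu)}/(\nu\gamma^2))$ rounds suffice, and afterwards the margin is at least $(1-\nu/2)\gamma-O(1/t)$. For boosting, the exponent is optimal for every $\nu\in(0,1]$. Shrinkage therefore gives a polynomial speedup, from $m^{2/3}$ towards $m^{1/2}$. No choice of bounded step sizes beats the exponent $1/2$ for boosting, sign descent, or spectral descent. Among the $l_p$ and Schatten $p$-norms, the logarithmic rate survives exactly when $p=2$.
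\end{abstract}

\section{Introduction}

Boosting is usually analyzed with the exponential loss \citep{fs97} and usually run with the logistic loss \citep{friedman}. The same holds for other forms of steepest descent. The two losses agree on well-classified examples, so they lead to the same asymptotic margin guarantees. \citet{t13a} proved such guarantees for boosting with shrinkage, but his bounds for the logistic loss carry a startup cost exponential in the sample size $m$. His experiment showed no such cost, and he asked for a sharper analysis.

This paper shows that the startup cost is real and polynomial, and finds its exponent. The cause is that logistic weights saturate: a badly misclassified example holds much loss but has weight at most one. A descent method can thus push a large share of the loss onto a few examples, and must later remove it slowly. On the other hand, steepest descent always has the option of moving back towards the origin, which limits how much loss can be hidden. The exponent comes from the balance of these two effects. Table~\ref{tab} lists the results.

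\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Norm & Step size & Rounds & Reference\\
\hline
any & quadratic, Wolfe & $O(m^{2/(4-\nu)})$ & Theorem~\ref{thm:risk}\\
$l_1$ (boosting) & quadratic, Wolfe & $\Omega(m^{2/(4-\nu)-\delta})$ & Theorem~\ref{thm:sharp}\\
$l_1$ (boosting) & optimal & $\Theta(m)$ & Proposition~\ref{prop:opt}\\
$l_1$, $l_\infty$, spectral & any in $[0,1]$ & $\Omega(m^{1/2-\delta})$ & Lemma~\ref{lem:sign}\\
$l_p$, Schatten $p$, $p\ne2$ & any in $[0,1]$ & $m^{\Omega(1)}$ & Theorem~\ref{thm:dich}\\
$l_2$ & quadratic & $O(\ln m)$ & known; Lemma~\ref{lem:euclid}\\
\hline
\end{tabular}
\caption{Worst-case number of rounds to zero training error with the logistic loss, for fixed shrinkage $\nu$ and fixed margin. Here $\delta>0$ is arbitrary. In the lower bounds the margin is a sufficiently small constant.}
\label{tab}
\end{table}

\subsection{Outline}
Section~\ref{sec:setup} gives the algorithm and its step sizes. Section~\ref{sec:upper} bounds the risk, the training error, and the margin in an arbitrary norm. Section~\ref{sec:boost} shows that boosting attains the resulting exponent. Section~\ref{sec:general} treats other norms, and Section~\ref{sec:disc} lists what remains open. Proofs are in the appendices.

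\subsection{Related Work}
For boosting with the logistic loss, \citet{css} proved convergence of the risk, and \citet{dh} proved polynomial rates under weak learning. \citet{t13b} reaches training error $\epsilon$ in $O(1/(\gamma\epsilon)^2)$ rounds. The bounds of \citet{fgm} give the same order for steepest descent in any norm. Counting the decrease in risk per round, as is done for MadaBoost \citep{dw}, gives $O(1/(\gamma^2\epsilon))$. The rates of \citet{t12,t13a} are logarithmic in $1/\epsilon$, but have constants exponential in $m$. For the unmodified method, I know of no published upper bound with an exponent below one and constants free of $m$ and the dimension. At fixed margin, I also know of no published lower bound beyond the $\Omega(\ln(1/\epsilon)/\gamma^2)$ of \citet{f95}.

\citet{as} obtain linear convergence for a greedy coordinate method which is modified to keep its iterates bounded. The lower bounds here show that their step size alone would not give a rate logarithmic in $m$. In the Euclidean norm, fast rates with normalized steps are known \citep{jt,tyurin}.

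\citet{glss} extended asymptotic margin maximization to general norms. \citet{fst} give margin rates for normalized steepest descent on the cross-entropy loss, including sign and spectral descent, with a term linear in the sample size. Results for homogeneous networks \citep{tvk,gv} start from a time at which the data are already fit. The present paper studies, for linear models, how late that time can be.

Two techniques are borrowed. The upper bound plays the growth of the iterates against the decrease of the objective, as do \citet{dt} for matching pursuit and \citet{mrs} for AdaBoost. The lower bound of Section~\ref{sec:boost} designs a trajectory first and reads off the weak learners afterwards, as do \citet{lt} and \citet{ks} for matching pursuit. The last of these works also shows that shrinkage improves the exponent in that least squares setting.

\section{Algorithms and Notation}
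\label{sec:setup}

Fix a norm $\|\cdot\|$ on $\R^n$ with dual $\|\cdot\|_*$. The examples are vectors $x_1,\dots,x_m$, with their labels absorbed, such that $\|x_i\|_*\le1$. The matrix $A$ has rows $-x_i^\top$. \emph{Boosting} is the case of the $l_1$ norm, where $A\in[-1,1]^{m\times n}$ has one column per weak learner. The $l_\infty$ norm gives sign descent, and the operator norm on matrices gives spectral descent.

The margin and the training error of $\lambda$ are
\[
\cM(A\lambda):=\min_i\frac{\ip{x_i}{\lambda}}{\|\lambda\|},
\qquad
\err(\lambda):=\frac{|\{i:\ip{x_i}{\lambda}\le0\}|}{m}.
\]
Say that $A$ \emph{has margin $\gamma>0$} if $\cM(A\lambda)\ge\gamma$ for some $\lambda$. By the minimax theorem, this holds iff $\|A^\top p\|_*\ge\gamma$ for all probability vectors $p$.

\subsection{The Loss Function}
Throughout, $\ell(z):=\ln(1+e^z)$, $\sigma:=\ell'$, and $\cL(z):=m^{-1}\sum_i\ell(z_i)$. The \emph{weight} of example $i$ is $\sigma(-\ip{x_i}{\lambda})$. Three inequalities will replace any global comparison with the exponential loss.

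\begin{lemma}\label{lem:loss}
For all real $z,u,y$:
\begin{enumerate}
\item[(i)] $\ell(z+u)\le\ell(z)+\sigma(z)(e^u-1)$;
\item[(ii)] $|\sigma(z+u)-\sigma(z)|\le\sigma(z)(e^{|u|}-1)$;
\item[(iii)] $\ell(z)\le\sigma(z)(z+y)+e^{-y}$.
\end{enumerate}
\end{lemma}

\subsection{Algorithm}
Start from $\lambda_0=0$. In round $t\ge1$, put $g_t:=-A^\top\nabla\cL(A\lambda_{t-1})$. Choose any $v_t$ maximizing $\ip{g_t}{v}$ over $\|v\|\le1$, choose a step $\alpha_t\ge0$, and set $\lambda_t:=\lambda_{t-1}+\alpha_tv_t$. In boosting, $v_t$ is a signed coordinate vector, and this is the algorithm of \citet{t13a}. Define
\[
G_t:=\|g_t\|_*,\qquad W_t:=\|\nabla\cL(A\lambda_{t-1})\|_1,\qquad
\gamma_t:=G_t/W_t\in[\gamma,1],\qquad S_t:=\sum_{i\le t}\alpha_i .
\]
Note that $\|\lambda_t\|\le S_t$ and $\err(\lambda_{t-1})\le2W_t$. Let
\[
T(\epsilon):=\min\{t:\err(\lambda_t)<\epsilon\},
\]
so that $T(1/m)$ is the first round with no training error.

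Let $\nu\in(0,1]$ be the shrinkage parameter, $\theta:=1-\nu/2$, and $\phi_t(\alpha):=\cL(A(\lambda_{t-1}+\alpha v_t))$. The step sizes follow \citet{t13a}.
\begin{description}
\item[Quadratic.] $\aQ:=\nu\gamma_t$. That work uses this step for the exponential loss, and for the logistic loss divides it by a curvature constant which is initially exponential in $m$. The division turns out to be unnecessary.
\item[Wolfe.] $\aW$ is any $\alpha\geq 0$ with $\phi_t(\alpha)\le\phi_t(0)-\theta\alpha G_t$ and $\phi_t'(\alpha)\ge-(1-\nu/4)G_t$.
\item[Optimal.] $\aO$ is $\nu$ times the minimizer of $\phi_t$, assumed to exist. This is the shrinkage scheme of \citet{friedman}.
\end{description}

\begin{lemma}\label{lem:step}
The steps $\aQ$ and $\aW$ satisfy $\alpha_t\ge\nu\gamma/5$ and $\cL(A\lambda_t)\le\cL(A\lambda_{t-1})-\theta\alpha_tG_t$.
\end{lemma}

\section{Guarantees in Every Norm}
\label{sec:upper}

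In this section the norm is arbitrary, $A$ has margin $\gamma$, and the steps are $\aQ$ or $\aW$.

\subsection{Convergence of Empirical Risk}

\begin{theorem}\label{thm:risk}
For all $t\ge0$ and $\epsilon\in(0,1]$,
\[
\cL(A\lambda_t)\le13\Big(1+\frac{\nu\gamma^2t}{5}\Big)^{-(1-\nu/2)}
\qquad\text{and}\qquad
T(\epsilon)\le\frac{140\,\epsilon^{-2/(4-\nu)}}{\nu\gamma^2}.
\]
\end{theorem}

The idea is as follows. The steepest direction is at least as good as the direction of $-\lambda_{t-1}$, so $G_t$ is at least roughly $\cL/S_{t-1}$. Each step realizes a fraction $\theta$ of the decrease predicted by its slope. Hence the risk falls like $S^{-\theta}$. The training error is controlled by the slope of the risk, so its best value so far falls like $S^{-1-\theta}$.

\subsection{Margin Maximization}

\begin{theorem}\label{thm:margin}
Let $t_*:=140\,m^{2/(4-\nu)}/(\nu\gamma^2)$. For all $t>t_*$,
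\[
\cM(A\lambda_t)\ge\gamma\Big(1-\frac\nu2\Big)\Big(1-\frac{t_*}{t}\Big).
\]
\end{theorem}

\subsection{Discussion}
In the usual risk bounds for the exponential loss, shrinkage only costs a factor $1/\nu$. Here it also lowers the exponent. For $m\ge3$, the choice $\nu=1/\ln m$ fits the sample in $O(\sqrt m\ln(m)/\gamma^2)$ rounds. For any $\nu\le1/\ln m$, margin $(1-\nu)\gamma$ is reached in $O(\sqrt m/(\nu\gamma)^2)$ rounds. This is the guarantee of \citet{t13a} for the exponential loss, with $\sqrt m$ in place of $\ln m$.

\section{The Boosting Case}
\label{sec:boost}

The dependence of the exponent on $\nu$ is a property of the algorithm.

\begin{theorem}\label{thm:sharp}
Let $\nu\in(0,1]$ and $1/2<r<2/(4-\nu)$. There is $c>0$ such that for all $\gamma,\epsilon\in(0,c)$, some $A\in[-1,1]^{m\times n}$ with margin $\gamma$ and $m\le c^{-1}(\epsilon^{-1}+\epsilon^{-r}\gamma^{-2})$ has the following property. Boosting with $\aQ$ satisfies
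\[
T(\epsilon)\ge c\,\epsilon^{-r}\gamma^{-2},
\]
however ties are broken. The same statement holds for a suitable sequence of steps $\aW$.
\end{theorem}

For fixed $\gamma$ and small $\epsilon$, these instances have $m=O(1/\epsilon)$, so zero training error takes $\Omega(m^r/\gamma^2)$ rounds. In particular, the method without shrinkage can need nearly $m^{2/3}$ rounds, and every fixed $\nu<1$ is polynomially faster in the worst case.

The construction makes both steps of the upper bound nearly tight at once. A shrinking set of badly misclassified examples makes the negation of most earlier weak learners almost as attractive as the current one. Meanwhile a large set of well-classified examples oscillates, and absorbs nearly a fraction $\nu/2$ of each predicted decrease.

The optimal step is worse, and shrinking it does not help. A fixed fraction of a very long step is still very long, and can move a constant share of the risk onto one example.

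\begin{proposition}\label{prop:opt}
With $\aO$, always $T(\epsilon)\le3/(\nu\gamma^2\epsilon)$. For every $\gamma\le1/200$ and odd $m\ge5$, there is $A\in[-1,1]^{m\times5}$ with margin $\gamma$ on which boosting with $\aO$ has $T(1/m)\ge m/(48000\gamma^2)$ for every $\nu\in(0,1]$.
\end{proposition}

\section{The General Case}
\label{sec:general}

A polynomial startup cost is not special to coordinate descent.

\begin{theorem}\label{thm:dich}
Let $p\in[1,\infty]$, and consider the $l_p$ norm or the Schatten $p$-norm, with the dimension unrestricted. If $p=2$, the step $\aQ$ gives $T(1/m)=O(\ln(2m)/(\nu\gamma^2))$ on every instance. If $p\ne2$, there are $\gamma,c>0$ and instances of margin $\gamma$, with $m$ arbitrarily large, on which $T(1/m)\ge m^c$ for every sequence of steps in $[0,1]$.
\end{theorem}

The lower bounds allow the steps to be chosen with full knowledge of the data. Three lemmas make up the theorem. The Euclidean case is the perceptron argument of \citet{novikoff}, as adapted to normalized logistic descent by \citet{tyurin}. It is included for comparison.

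\begin{lemma}\label{lem:euclid}
For a Euclidean norm and the step $\aQ$, $T(\epsilon)\le(1+2\ln(2/\epsilon))/(\nu\gamma^2)$.
\end{lemma}

Next come boosting, sign descent and spectral descent. Together with Theorem~\ref{thm:risk}, the following shows that $1/2$ is the best exponent which bounded steps can guarantee for all margins.

\begin{lemma}\label{lem:sign}
Consider the $l_1$, $l_\infty$ or spectral norm. For each $\gamma\in(0,1/2)$ there is $c>0$ such that, for all large $m$, some instance with $m$ examples and margin $\gamma$ has the following property. For arbitrary nonnegative steps, $\err(\lambda_t)=0$ implies $S_t\ge c\,m^{1/2-\gamma}$. For $l_\infty$, the dimension is $O(\ln m)$.
\end{lemma}

The last lemma needs only an approximate copy of $l_q$ inside the dual norm. It exploits an asymmetry which Euclidean norms lack: the steepest direction for one example can harm a second example, while the steepest direction for the second helps the first.

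\begin{lemma}\label{lem:lq}
For each $q\in(1,\infty)\setminus\{2\}$ there are $\omega,\gamma>0$ and an integer $C$ such that the following holds for all $K\ge1$. Suppose a linear map $U:\R^{CK}\to\R^n$ satisfies $(1-\omega)\|y\|_q\le\|Uy\|_*\le\|y\|_q$ for all $y$. Then there is an instance with margin $\gamma$ and $2^K\le m\le C^K$ on which, for all steps in $[0,1]$, $\err(\lambda_t)=0$ implies $S_t\ge2^K$.
\end{lemma}

This hypothesis is widely satisfied. Suppose an infinite-dimensional Banach space fails to have type $2-\delta$, or fails to have cotype $2+\delta$, for some $\delta>0$. By the theorem of \citet{mp}, for some $q\in(1,\infty)\setminus\{2\}$ it contains almost isometric copies of $l_q^d$ for every $d$. Data drawn from any such space can therefore force a polynomial startup cost.

\section{Discussion}
\label{sec:disc}

The lower bounds are worst-case statements. They use groups of examples with carefully graded sizes, so they are compatible with experiments in which the two losses behave alike. It would be useful to find natural conditions on the data that restore a logarithmic rate.

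The boosting instances have real-valued weak learners, and the exponent for binary ones is not determined here. Neither is the exact exponent of the $l_p$ norm for $p\notin\{1,2,\infty\}$: for the best bounded steps, it is only shown to lie in $(0,1/2]$. Newton steps and momentum are not covered.

\appendix

\section{Deferred Material from Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
For (i), $\ell(z+u)-\ell(z)=\ln(1+\sigma(z)(e^u-1))$. For (ii), $\ln\sigma$ is $1$-Lipschitz. For (iii), convexity gives $\ell(z)-\sigma(z)(z+y)\le\ell(-y)\le e^{-y}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The entries of $Av_t$ lie in $[-1,1]$, and $e^{\alpha a}\le\cosh\alpha+a\sinh\alpha$ for $|a|\le1$. By Lemma~\ref{lem:loss}(i),
\[
\phi_t(\alpha)-\phi_t(0)\le W_t(\cosh\alpha-1)-G_t\sinh\alpha
=-\sinh(\alpha)\big(G_t-W_t\tanh(\alpha/2)\big).
\]
At $\alpha=\nu\gamma_t\ge\nu\gamma$, this is at most $-\alpha(G_t-W_t\alpha/2)=-\theta\alpha G_t$.

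For a Wolfe step, the decrease holds by definition. Lemma~\ref{lem:loss}(ii) gives $\phi_t'(\alpha)\le-G_t+W_t(e^\alpha-1)$. The second Wolfe condition then forces $\alpha\ge\ln(1+\nu\gamma/4)\ge\nu\gamma/5$.
\end{proof}

\section{Deferred Material from Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Put $s_t:=\gamma S_t\ge\nu\gamma^2t/5$. Let $F:[0,\infty)\to(0,\infty)$ be the piecewise linear function with $F(s_t)=\cL(A\lambda_t)$. For $s\in(s_{t-1},s_t)$, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:slope}
-F'(s)\ge\theta G_t/\gamma\ge\theta W_t .
\end{equation}
Average Lemma~\ref{lem:loss}(iii) over the entries of $A\lambda_{t-1}$. For every $y\ge0$,
\[
F(s)\le\cL(A\lambda_{t-1})\le-\ip{g_t}{\lambda_{t-1}}+yW_t+e^{-y}\le(s+y)\frac{G_t}{\gamma}+e^{-y}.
\]
Write $r=1+s$ and take $y=1+2\ln r$. With \eqref{eq:slope}, this gives
\[
F'\le-\theta\,\frac{F-r^{-2}}{r+2\ln r}.
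\]
Let $\mu:=\exp\big(\theta\int_1^r\frac{du}{u+2\ln u}\big)$. We have $\frac1u-\frac{2\ln u}{u^2}\le\frac1{u+2\ln u}\le\frac1u$ and $\int_1^\infty\frac{2\ln u}{u^2}du=2$, so $e^{-2}r^\theta\le\mu\le r^\theta$. Thus $(\mu F)'\le\mu r^{-3}\le r^{-2}$, and $\mu F\le1+\ln2$. It follows that $F(s)\le13(1+s)^{-\theta}$, which is the risk bound.

Now let $s:=(52/\epsilon)^{1/(1+\theta)}\le14\,\epsilon^{-2/(4-\nu)}$. Since $F(s)-F(2s)<13s^{-\theta}$, there is a point of $(s,2s)$ at which $-F'<13s^{-1-\theta}=\epsilon/4$. By \eqref{eq:slope} and $\theta\ge1/2$, some round $t$ has
\begin{equation}\label{eq:hit}
s_{t-1}<28\,\epsilon^{-2/(4-\nu)}\qquad\text{and}\qquad W_t<\epsilon/2 .
\end{equation}
Then $\err(\lambda_{t-1})<\epsilon$, and $t-1\le5s_{t-1}/(\nu\gamma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Since $e^{-\ell}=1-\sigma$, the weights $w_i$ in round $t$ satisfy
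\begin{equation}\label{eq:prod}
e^{-m\cL(A\lambda_{t-1})}=\prod_i(1-w_i)\ge1-mW_t .
\end{equation}
Let $\psi:=\ln(e^{mF}-1)$. By \eqref{eq:slope}, \eqref{eq:prod} and monotonicity of $F$,
\[
\psi'=\frac{mF'}{1-e^{-mF}}\le-\theta .
\]
Apply \eqref{eq:hit} with $\epsilon=1/m$. By \eqref{eq:prod}, $\psi$ is negative at some point before $s_*:=28m^{2/(4-\nu)}$.

Every entry $z$ of $A\lambda_t$ has $\ell(z)\le mF(s_t)$, that is, $z\le\psi(s_t)$. For $t>t_*$ we have $s_*/s_t\le t_*/t<1$, and hence $\min_i\ip{x_i}{\lambda_t}\ge\theta(s_t-s_*)>0$. Divide by $\|\lambda_t\|\le s_t/\gamma$.
\end{proof}

\section{Deferred Material from Section~\ref{sec:boost}}

\subsection{Prescribing a Trajectory}
Given $z_0=0,z_1,\dots,z_H\in\R^m$, define
\[
d_t:=z_{t-1}-z_t,\qquad p_t:=\frac{\sigma(z_{t-1})}{\|\sigma(z_{t-1})\|_1},\qquad E_{t,u}:=\ip{p_t}{d_u}.
\]

\begin{lemma}\label{lem:traj}
Suppose that for all $t\ne u$ in $\{1,\dots,H\}$,
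\[
E_{t,t}>4\gamma^2,\qquad\|d_t\|_\infty^2\le\nu E_{t,t},\qquad E_{t,u}^2<E_{t,t}E_{u,u}.
\]
Let $A$ have the columns $-d_t/\sqrt{\nu E_{t,t}}$ and the further column $-\gamma\mathbf1$. Then $A$ has entries in $[-1,1]$ and margin $\gamma$. Boosting with $\aQ$ meets no ties and has $A\lambda_t=z_t$, for $t\le H$.
\end{lemma}

\begin{proof}
The last column gives the margin. Suppose $A\lambda_{t-1}=z_{t-1}$. Entry $t$ of $-A^\top p_t$ equals $\sqrt{E_{t,t}/\nu}>2\gamma$. By the third hypothesis, every other entry is strictly smaller in magnitude. So column $t$ is chosen, with step $\sqrt{\nu E_{t,t}}$, and $A\lambda_t=z_{t-1}-d_t=z_t$.
\end{proof}

\subsection{The Reservoir}
The \emph{reservoir} is the set of rows which will hide the loss. Let $a\in(1,2)$, let $\delta>0$ be small, and let $R(s)=R(0)(1+\delta s)^{-a}$. For each integer $1\le i\le R(0)$, define $\tau_i$ by $R(\tau_i)=i$. Let $f_i$ be continuous with $f_i(0)=0$ and
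\[
f_i'(s)=\begin{cases}
\delta^{-1},& s<\tau_i,\\
-\delta^{-2},&\tau_i<s<(1+\delta)\tau_i,\\
-1,& s>(1+\delta)\tau_i ,
\end{cases}
\]
using right derivatives at the breakpoints. Thus $f_i$ rises, falls back to zero at time $(1+\delta)\tau_i$, and is negative afterwards. Put
\[
Q(s,s'):=-\sum_i\sigma(f_i(s))f_i'(s').
\]

\begin{lemma}\label{lem:res}
There are $s_0,R_0$, depending only on $a$ and $\delta$, such that the following hold whenever $s\ge s_0$ and $R(s)\ge R_0$. The constants in $O(\cdot)$ are absolute.
\begin{enumerate}
\item[(i)] $\sum_i\sigma(f_i(s))=(1+O(\delta))R(s)$.
\item[(ii)] $-1-O(\delta)\le\delta Q(s,s')/R(s)\le a-1+O(\delta)$ for all $s'\ge0$.
\item[(iii)] $\delta Q(s,s')/R(s)=a-1+O(\delta)$ if $|s'-s|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s_0,R_0\ge\delta^{-2}$. The number of $i$ with $\tau_i>x$ is within $1$ of $R(x)$. Also $|R'(x)|\le aR(x)/x$, and
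\begin{equation}\label{eq:R}
R\big(x/(1+\delta)\big)=(1+a\delta+O(\delta^2))R(x)\qquad\text{for }x\ge\delta^{-2}.
\end{equation}
Let $I:=\{i:(1+\delta)\tau_i>s\}$, so that $|I|=(1+O(\delta))R(s)$.

First replace the weights by the indicator of $I$. We have
\[
\big|\sigma(f_i(s))-\mathbf1[i\in I]\big|\le e^{-|f_i(s)|},
\qquad |f_i(s)|\ge\min\{s,|s-(1+\delta)\tau_i|\}.
\]
At most $O(R(s)/\sqrt s)+1$ indices have $|s-(1+\delta)\tau_i|\le\sqrt s$. The other indices contribute a total error of at most $R(0)e^{-\sqrt s}=(1+\delta s)^ae^{-\sqrt s}R(s)$. For large $s_0,R_0$, the sum of all errors is thus at most $\delta^2R(s)$. This proves (i). Since $|f_i'|\le\delta^{-2}$, it also gives
\[
Q(s,s')=\widetilde Q(s')+O(R(s)),\qquad\widetilde Q(s'):=-\sum_{i\in I}f_i'(s').
\]
The bound $\widetilde Q\ge-|I|/\delta$ is the lower half of (ii).

Let $s'\ge s$. Every index in one of the first two regimes at time $s'$ lies in $I$, so by \eqref{eq:R},
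\[
\widetilde Q(s')=\frac{R(s'/(1+\delta))-R(s')}{\delta^2}-\frac{R(s')}{\delta}+O(|I|+\delta^{-2})
=\frac{(a-1)R(s')}{\delta}+O(R(s)).
\]
This gives the upper half of (ii) for $s'\ge s$, and (iii) for $s'=s$.

For $i\in I$, $f_i$ is concave on $[0,(1+\delta)\tau_i]$. Hence $\widetilde Q(s')\le\widetilde Q(s)$ for $s'\le s$, which completes (ii). Finally, only $O(R(s)/s)+2=O(\delta^2R(s))$ of the functions have a breakpoint within $1$ of $s$. This gives (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Parameters.}
Put $a:=1/r\in(1+\theta,2)$ and $b:=1/(a-1)\in(1,1/\theta)$. For $0<\xi<\nu/\theta$, put $\kappa:=1+\xi/2$. Then $\xi/\nu<\kappa<1/\theta\le2$, and both $\xi/\nu$ and $\kappa$ tend to $1/\theta$ as $\xi\uparrow\nu/\theta$. So $\xi$ and $\kappa_1$ can be fixed with
\begin{equation}\label{eq:par}
1<\kappa_0:=\max\{b,\ \kappa-\xi/4\}<\xi/\nu<\kappa_1<\kappa<2 .
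\end{equation}
From now on $O(\cdot)$ may depend on these constants only. Let $\delta$ be small in terms of them. Take $s_0,R_0\ge\delta^{-2}$ from Lemma~\ref{lem:res}, and put $J:=\lceil2\delta^{-3}/\sigma(-2s_0-1)\rceil$.

Let $\beta:=4\gamma^2$ and $\eta:=\sqrt{\xi\beta}$. Assume $\gamma$ is so small that $\beta\le1$, $\eta\le\delta$, and $\beta/\delta^2\le\delta\eta$. Let $H$ be the largest integer with
\[
b\delta(1+\delta\beta H)^{-a}\ge2(J+2)\epsilon .
\]
For small $\epsilon$, $H$ is within constant factors of $\epsilon^{-r}\gamma^{-2}$. Let $M$ be the least power of two with $M\ge\max\{2H+2,R_0/\epsilon\}$, and put $R(0):=b\delta M\le M$. Then
\begin{equation}\label{eq:end}
R(\beta H)\ge2(J+2)\epsilon M\ge R_0 .
\end{equation}

\paragraph{Blocks.}
A \emph{block} consists of $M$ rows, split into two halves. Fix a Hadamard matrix of order $M/2$ with a constant row. For $1\le t\le H$, let $\chi_t\in\{0,\pm1\}^M$ equal its $t$-th nonconstant row on half number $t\bmod2$, and vanish on the other half. Let $\chi_0=0$. Given $0=y_0\le y_1\le\cdots$, the block follows the trajectory $z_t=-y_t\mathbf1+\eta\chi_t$. Thus
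\[
d_u=(y_u-y_{u-1})\mathbf1+\eta(\chi_{u-1}-\chi_u).
\]

The \emph{local value} of $E_{t,u}$ on a set of rows is its value with $p_t$ conditioned on those rows. On a block, $\sigma(z_{t-1})$ is constant on one half and an affine function of $\chi_{t-1}$ on the other. It is therefore orthogonal to $\chi_u$ for all $u\ne t-1$. So the local value on a block is
\begin{equation}\label{eq:block}
(y_u-y_{u-1})+k_t\big(\mathbf1[u=t]-\mathbf1[u=t-1]\big).
\end{equation}
Here $k_1=0$. For $t\ge2$, writing $y=y_{t-1}$ and using $\sigma'(-y)/\sigma(-y)=\sigma(y)\in[1/2,1)$,
\begin{equation}\label{eq:k}
k_t=\eta\,\frac{\sigma(\eta-y)-\sigma(-\eta-y)}{2\sigma(-y)+\sigma(\eta-y)+\sigma(-\eta-y)}
=\Big(\frac\xi2\,\sigma(y)+O(\delta)\Big)\beta .
\end{equation}

\paragraph{The trajectory.}
There are three groups of rows, and $m\le(J+2)M$.
\begin{itemize}
\item The \emph{starter} is $J$ copies of the block with $y_1=\kappa_1\beta$ and $y_t=y_{t-1}+\kappa\beta-k_t$ for $t\ge2$.
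\item The \emph{pool} is one block with $y_t=a\ln(1+\delta\beta t)$.
\item The \emph{reservoir} has the rows $z_t(i)=f_i(\beta t)$.
\end{itemize}
We claim that
\begin{equation}\label{eq:goal}
\begin{gathered}
E_{1,1}=(\kappa_1+O(\delta))\beta,\qquad E_{t,t}=(\kappa+O(\delta))\beta\quad(t\ge2),\\
|E_{t,u}|\le(\kappa_1+O(\delta))\beta\quad(u\ne t),\qquad\|d_t\|_\infty^2\le(\xi+O(\delta))\beta .
\end{gathered}
\end{equation}
The last bound holds because $\chi_{t-1}$ and $\chi_t$ have disjoint supports, and all other movements are at most $\beta/\delta^2\le\delta\eta$ per round.

For the other bounds, consider the starter first. By \eqref{eq:k} and \eqref{eq:par}, its increments $y_u-y_{u-1}$ and the numbers $k_t$ all lie in $[0,\kappa_1\beta]$. By \eqref{eq:block}, its local values satisfy \eqref{eq:goal}.

Now fix $t\le H+1$ and let $s:=\beta(t-1)$. Suppose $s<s_0$. Every starter row has weight at least $\sigma(-2s_0-1)$, so the pool and reservoir together have $p_t$-mass at most $\delta^3$. Their local values are $O(\beta/\delta^2)$. They therefore change $E_{t,u}$ by only $O(\delta)\beta$.

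Suppose instead that $s\ge s_0$. Lemma~\ref{lem:res} applies, by \eqref{eq:end}. The total weight of the pool is
\[
(1+O(\delta))M(1+\delta s)^{-a}=(1+O(\delta))\frac{R(s)}{b\delta},
\]
and the weight of the reservoir is an $O(\delta)$ fraction of this. Consider the local value on the union of the pool and the reservoir.
\begin{itemize}
\item The pool has increments $O(\delta)\beta$ and $\sigma(y_{t-1})=1-O(\delta)$. Up to $O(\delta)\beta$, it contributes $\xi\beta/2$ if $u=t$, $-\xi\beta/2$ if $u=t-1$, and $0$ otherwise.
\item The reservoir contributes $(1+O(\delta))\frac{b\delta}{R(s)}\int_{\beta(u-1)}^{\beta u}Q(s,s')\,ds'$. Up to $O(\delta)\beta$, this equals $\beta$ if $u\in\{t-1,t\}$, and always lies in $[-b\beta,\beta]$.
\end{itemize}
Up to $O(\delta)\beta$, the sum is $\kappa\beta$ for $u=t$, is $(1-\xi/2)\beta\in(0,\beta)$ for $u=t-1$, and is at most $b\beta$ in magnitude otherwise. Since $E_{t,u}$ is a convex combination of this local value and that of the starter, \eqref{eq:goal} follows.

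\paragraph{The quadratic step.}
For small $\delta$, \eqref{eq:par} and \eqref{eq:goal} give the hypotheses of Lemma~\ref{lem:traj}, because $1<\kappa_1$, $\xi<\nu\kappa_1$, and $\kappa_1^2<\kappa_1\kappa$. For $t\le H$, all reservoir rows with $\tau_i>\beta H$ are misclassified. By \eqref{eq:end} there are at least $R(\beta H)/2\ge\epsilon m$ of them. Hence $T(\epsilon)>H$. The bound on $m$ follows from the choice of $M$.

\paragraph{The Wolfe step.}
The proof of \eqref{eq:goal} used only $\kappa_0<\kappa_1<\kappa$. Choose $\kappa_1\in(\kappa_0,\xi/\nu)$ instead, halve all columns except $-\gamma\mathbf1$, and double the steps. The entries lie in $[-1,1]$, since $\xi<2\nu$. As in Lemma~\ref{lem:traj}, column $t$ is selected in round $t$. It remains to check the Wolfe conditions.

By Lemma~\ref{lem:loss}(i), the first condition holds if $(1+O(\delta))\ip{p_t}{d_t^2}\le\nu E_{t,t}$, where the square is entrywise. For $t\ge2$ this follows from $\xi<\nu\kappa$. For $t=1$ only half of each block moves by $\pm\eta$, so it follows from $\xi/2<\nu\kappa_1$.

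The second condition reads $W_{t+1}E_{t+1,t}\le(1-\nu/4)W_tE_{t,t}$, and $W_{t+1}=(1+O(\delta))W_t$. The local values above give
\[
E_{2,1}\le(\kappa_1-\xi/4+O(\delta))\beta,\qquad
E_{t+1,t}\le(\kappa-\xi/2+O(\delta))\beta\quad(t\ge2).
\]
The condition follows from $\xi>\nu\kappa_1$ and $\xi>\nu\kappa/2$, respectively. \qed

\subsection{Proof of Proposition~\ref{prop:opt}}
By Lemma~\ref{lem:step} with $\nu=1$, the unshrunk optimal step lowers the risk by at least $\gamma^2W_t/2$. By convexity, $\aO$ lowers it by at least $\nu\gamma^2W_t/2$. This is at least $\nu\gamma^2\epsilon/4$ for $t\le T(\epsilon)$. The initial risk is $\ln2$, so the upper bound follows.

For the lower bound, write $m=2N+3$ and $g:=20\gamma\le1/10$. The matrix $-A$ is
\[
\begin{array}{l|ccccc}
 & h_0&h_1&h_2&h_+&h_-\\ \hline
N\text{ rows}&\gamma&1&1/4&0&0\\
N\text{ rows}&\gamma&2g/N&1/4&0&0\\
\text{row }X&\gamma&-g/2&-g/2&g&g\\
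\text{row }Y_+&\gamma&0&0&1&-1\\
\text{row }Y_-&\gamma&0&0&-1&1
\end{array}
\]
and column $h_0$ gives margin $\gamma$.

Consider a round in which $X$ is misclassified and $h_0$ has not yet been used. Let $w\ge1/2$ be the weight of $X$, and $V$ the total weight of the first $2N$ rows. The rows $Y_\pm$ have unnormalized margins $\pm x$ for some $x$, so their weights sum to $1$. The weighted sum of the better of $h_\pm$ is $gw+\tanh(|x|/2)$. This exceeds the weighted sum of every negated column. The weighted sum of $h_2$ is $V/4-gw/2$. The average of these two sums is at least $V/8+g/8>\gamma(V+2)$. So $h_0$ is not chosen, and neither is any negated column.

Round one chooses $h_1$. Along it,
\[
-m\phi_1'(\alpha)=N\sigma(-\alpha)+2g\,\sigma(-2g\alpha/N)-\tfrac g2\,\sigma(g\alpha/2),
\]
which is positive for $\alpha\le N/(2g)$ because $\sigma(-1)>1/4$. After this round, the unnormalized margin of $X$ is at most $-\nu N/4$. Later steps along $h_1$ or $h_2$ only lower it.

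Column $h_+$ is chosen only if $x\le0$. Its minimizer $\alpha$ has $\tanh((x+\alpha)/2)\le g$, so $x+\alpha\le3g$. The case of $h_-$ is symmetric. By induction $|x|\le3g$ throughout, and each step along $h_\pm$ is at most $6\nu g$. Such a step raises the margin of $X$ by at most $6\nu g^2$. Hence $T(1/m)\ge N/(24g^2)\ge m/(48000\gamma^2)$. \qed

\section{Deferred Material from Section~\ref{sec:general}}

In this appendix, the margin of an individual example $x$ means $\ip{x}{\lambda_t}$. When the sample has $n_j$ copies of an example $x_j$, write $\Omega_j:=n_j\sigma(-\ip{x_j}{\lambda_t})$ for their total weight at time $t$.

\subsection{Proof of Lemma~\ref{lem:euclid}}
Let $w_i$ be the weights in round $t$ and $p_i:=w_i/(mW_t)$. The update is $\lambda_t=\lambda_{t-1}+\nu\sum_ip_ix_i$. Pairing with a unit vector of margin $\gamma$ shows $\|\lambda_t\|\ge\nu\gamma t$. For $t\le T(\epsilon)$, Jensen's inequality gives
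\[
\sum_ip_i\ip{x_i}{\lambda_{t-1}}\le\sum_ip_i\ln\frac1{w_i}\le\ln\frac1{W_t}\le\ln\frac2\epsilon .
\]
Hence $(\nu\gamma t)^2\le\|\lambda_t\|^2\le t(2\nu\ln(2/\epsilon)+\nu^2)$ for all such $t$. \qed

\subsection{Proof of Lemma~\ref{lem:sign}}
Start with the $l_\infty$ norm. Put $\rho:=1-2\gamma$ and $\Gamma:=2/(1+\rho)=1/(1-\gamma)$. Since $\ln\Gamma>\gamma$ and $\ln(1/\rho)\le2\gamma/\rho$, we can fix $r\in(\rho/2,\rho)$ with $\ln\Gamma/\ln(1/r)\ge1/2-\gamma$. Define $Z>0$ by $\sigma(Z)=r/\rho$, and put $D:=1+\Gamma Z/(\Gamma-1)$.

In $\R^{K+2}$, with coordinates $0,\dots,K+1$, take $n_k$ copies of
\[
x_k:=(e_k-\rho e_{k+1})/2,\qquad k=0,\dots,K .
\]
Here $n_K=1$, $n_k=\lceil n_{k+1}/r\rceil$ for $1\le k<K$, and $n_0$ is any integer at least $n_1/(\rho\sigma(-D))$. This requires $O(r^{-K})$ examples. Given $m$, take $K$ as large as possible and put the surplus in $n_0$. We have $\|x_k\|_1\le1$, and the all-ones vector has margin $\gamma$.

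For $1\le j\le K+1$, coordinate $j$ of the next direction is $-1$ whenever $\Omega_j<\rho\Omega_{j-1}$, where $\Omega_{K+1}:=0$. For $1\le k\le K$, let $t_k$ be the first time at which this inequality fails for some $j\ge k$. Then $t_1\le\dots\le t_K$.

For $t\le t_k$, all coordinates $j\ge k$ of $\lambda_t$ equal $-S_t$. So $x_k,\dots,x_K$ all have margin $-\gamma S_t\le0$. In particular there is a training error at all times up to $t_K$, and we may assume $t_K<\infty$. The equality of these margins also gives $\Omega_j\le r\Omega_{j-1}$ for $j>k$. The inequality which fails at time $t_k$ is therefore the one with $j=k$, and so
\[
\sigma(-\ip{x_{k-1}}{\lambda_{t_k}})\le\frac{n_k}{\rho\,n_{k-1}} .
\]

Write $\tau_k:=S_{t_k}$. For $k=1$ the display gives $\tau_1\ge\ip{x_0}{\lambda_{t_1}}\ge D$. For $k\ge2$ it gives $\ip{x_{k-1}}{\lambda_{t_k}}\ge-Z$. At time $t_k$, coordinate $k$ equals $-\tau_k$, and coordinate $k-1$ is at most $-\tau_{k-1}+(\tau_k-\tau_{k-1})$. Therefore
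\[
-Z\le\frac{(1+\rho)\tau_k}{2}-\tau_{k-1},\qquad\text{that is,}\qquad\tau_k\ge\Gamma(\tau_{k-1}-Z).
\]
By the choice of $D$, $\tau_K\ge\Gamma^{K-1}\ge c\,m^{1/2-\gamma}$.

For boosting, use one column for each $v\in\{\pm1\}^{K+2}$, with entries $-\ip{x_i}{v}$. A steepest direction then moves the margins exactly as some $l_\infty$ steepest direction does. For the spectral norm, use the examples $\operatorname{diag}(x_i)$. The diagonal of any steepest direction is then an $l_\infty$ steepest direction. In both cases the instance has margin $\gamma$ and the argument above applies. \qed

\subsection{Proof of Lemma~\ref{lem:lq}}

\paragraph{Reduction to $l_q$.}
Let $p$ be conjugate to $q$. We construct examples $x_j$ with $\|x_j\|_q\le1$ and give the algorithm $Ux_j$. Replace $\lambda_t$ and $v_t$ by their images under $U^\top$, which preserves the margin of each example. Every direction $v$ used by the algorithm then satisfies
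\begin{equation}\label{eq:approx}
\|v\|_p\le1,\qquad\ip yv\ge(1-\omega)\|y\|_q,\qquad\text{where }y=\textstyle\sum_j\Omega_jx_j .
\end{equation}
Let $\varphi(y):=\operatorname{sgn}(y)|y|^{q-1}$ entrywise. Then $J(y):=\varphi(y)/\|y\|_q^{q-1}$ is the exact steepest direction for $y$.

\paragraph{The examples.}
Let $N$ be a large integer depending on $q$, and $\mu:=1/(50N)$. Partition the indices $0,\dots,KN$ into blocks $B_0:=\{0\}$ and $B_k:=\{(k-1)N+1,\dots,kN\}$, and put $B_{-1}=B_{K+1}=\emptyset$. Define $\zeta\in(0,1)$ and $\zeta'$ by
\[
\max\{\zeta,\zeta^{q-1}\}=\frac3N,\qquad
\zeta':=\min\{\zeta,\zeta^{q-1}\}=\Big(\frac3N\Big)^{\max\{p,q\}-1}.
\]
As $N\to\infty$, we have $\zeta'=o(\mu)$ and $N\zeta^q=3\zeta'=o(\mu)$. This is where $q\ne2$ is used.

For $j\in B_k$, let $B(j):=B_{k-1}$ if $q>2$, and $B(j):=B_{k+1}$ if $q<2$. With one extra coordinate $e_*$, set
\[
\tilde x_j:=e_j+(2\mu)^{1/q}e_*-\zeta\sum_{l\in B(j)}e_l,
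\qquad x_j:=\frac{\tilde x_j}{\max_l\|\tilde x_l\|_q}.
\]
All the norms $\|\tilde x_l\|_q$ are $1+O(1/N)$. By the coordinate $e_*$, every convex combination of the $x_j$ has $l_q$ norm at least $\mu^{1/q}$. So for $\omega\le1/2$ the instance has margin $\gamma:=\mu^{1/q}/2$.

Write $l\succ j$ if $l$ lies in the block immediately after that of $j$. Expanding $\ip{\tilde x_l}{\varphi(\tilde x_j)}$ gives, uniformly in $K$,
\begin{equation}\label{eq:pure}
\ip{x_j}{J(x_j)}=1-o(1),\qquad
\ip{x_l}{J(x_j)}=(2+o(1))\mu-\frac3N\mathbf1[l\succ j]\quad(l\ne j).
\end{equation}
Moreover, for every $y$ on the segment $[x_j,x_{j+1}]$,
\begin{equation}\label{eq:mixed}
\ip{x_l}{J(y)}\ge(2-o(1))\mu\qquad(l\le j).
\end{equation}
To see this, let $\tilde y$ be the corresponding point of $[\tilde x_j,\tilde x_{j+1}]$. Then
\[
\ip{\tilde x_l}{\varphi(\tilde y)}=2\mu+\varphi(\tilde y)_l-\zeta\sum_{i\in B(l)}\varphi(\tilde y)_i .
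\]
If $q>2$, then $\tilde y_l\ge-\zeta$ and $\tilde y\le0$ on $B(l)$. If $q<2$, then $\tilde y_l\ge0$, and $\tilde y$ has at most two positive entries on $B(l)$, each at most $1$. In both cases the display is at least $2\mu-2\zeta'$. Since $\|\tilde y\|_q\le1+o(1)$, \eqref{eq:mixed} follows.

Fix $N$ so that all the $o(1)$ terms are at most $1/4$ in magnitude. The space $l_p$ is uniformly convex \citep{clarkson}. Hence there is $\omega_1>0$, independent of the dimension, such that $\|v\|_p\le1$ and $\ip yv\ge(1-\omega_1)\|y\|_q$ imply $\|v-J(y)\|_p\le\mu/2$. By \eqref{eq:approx}, \eqref{eq:pure} and \eqref{eq:mixed}, we can therefore fix a small $\omega$ and a large integer $\rho\ge2$ such that the algorithm's direction $v$ obeys two rules.
\begin{enumerate}
\item[(A)] If $\sum_{l\ne j}\Omega_l\le8\Omega_j/\rho$, then $\ip{x_j}v\in[1/2,1]$, and $\ip{x_l}v+\frac3N\mathbf1[l\succ j]\in[\mu,3\mu]$ for all $l\ne j$.
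\item[(B)] If $\sum_{l\ne j,j+1}\Omega_l\le8\Omega_j/\rho$, then $\ip{x_l}v\ge\mu$ for all $l\le j$.
\end{enumerate}
Finally, put
\[
Z:=1+\mu^{-1}\ln(4\rho^3),\qquad D:=NZ/\mu,\qquad b_j:=\rho^{2(KN-j)} .
\]
The multiplicities are $n_0:=\lceil e^D\rceil b_0$ and $n_j:=b_j$ for $j\ge1$. For a suitable $C$, the dimension $KN+2$ is at most $CK$, and $2^K\le m\le C^K$.

\paragraph{One phase.}
Divide the run into phases $j=0,\dots,KN$. The \emph{main part} of phase $j$ lasts until $\Omega_j<b_j/2$. For $j<KN$ it is followed by a \emph{handover}, which lasts until $\Omega_j\le b_j/\rho^3$. The length of a part is the sum of its steps, and $D_j$ is the length of main part $j$. We use that $\sigma(-x-\Delta)\le2e^{-\Delta}\sigma(-x)$ for $x,\Delta\ge0$.

Suppose that when phase $j$ starts,
\begin{equation}\label{eq:inv}
\textstyle\sum_{l<j}\Omega_l\le2b_j/\rho,\quad\text{and all $x_l$ with $l<j$ have positive margin.}
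\end{equation}
This is vacuous for $j=0$. The later examples have total weight at most $2b_j/\rho^2$. So (A) applies throughout the main part, since each step under (A) preserves \eqref{eq:inv}.

Suppose also that $D_j\ge Z$. At the end of the main part,
\[
\textstyle\sum_{l<j}\Omega_l\le4e^{-\mu Z}b_j/\rho\le b_j/\rho^4,
\]
and $x_j$ has positive margin. Also $\sum_{l>j+1}\Omega_l\le2b_j/\rho^4$. So (B) applies throughout the handover, again by induction on the steps. The margin of $x_j$ then grows at rate at least $\mu$, and steps are at most $1$, so the handover has length at most $Z$. At its end, \eqref{eq:inv} holds for $j+1$.

\paragraph{Growth.}
Let $P_k:=\sum_{j\in B_k}D_j$. Main part $0$ cannot end before $x_0$ has margin $D$, so $P_0=D_0\ge D$. We show by induction on $j$ that
\begin{equation}\label{eq:grow}
2P_k/N\le D_j\le9P_k/N\qquad\text{for }j\in B_{k+1}.
\end{equation}
Assume this for all earlier indices. Then $P_0,\dots,P_k$ at least double at each stage, so $\sum_{l<j}D_l\le2P_k+9P_k$. Each earlier $D_l$ is at least $D/N=Z/\mu$. So the analysis of one phase applies to every earlier phase, and handover $l$ has length at most $\mu D_l$. By (A), at every time from the end of main part $j-1$ to the start of phase $j$,
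\[
\Big|\ip{x_j}{\lambda_t}+\frac{3P_k}N\Big|\le4\mu\sum_{l<j}D_l\le44\mu P_k\le\frac{P_k}N .
\]
Thus $x_j$ starts its phase with margin in $[-4P_k/N,-2P_k/N]$. Its main part ends when this margin becomes positive, and by (A) the margin grows at a rate in $[1/2,1]$. Hence $2P_k/N\le D_j\le8P_k/N+1$, which gives \eqref{eq:grow}.

Some example is misclassified at all times before the last main part ends. During main part $0$ it is $x_1$, by (A). During handover $j-1$ and main part $j$ it is $x_j$. This reasoning also covers runs in which some part never ends. Therefore $\err(\lambda_t)=0$ implies $S_t\ge P_K\ge2^K$. \qed

\subsection{Proof of Theorem~\ref{thm:dich}}
The case $p=2$ is Lemma~\ref{lem:euclid}. For steps in $[0,1]$ we have $t\ge S_t$. So Lemma~\ref{lem:sign} settles $l_1$ and $l_\infty$, and Lemma~\ref{lem:lq} with $U$ the identity settles every other $l_p$.

For the Schatten $p$-norm, place the $l_p$ examples on the diagonal. The diagonal of a matrix has $l_p$ norm at most its Schatten $p$-norm, with equality for diagonal matrices. So the instance keeps its margin, and the diagonal of each steepest direction is an $l_p$ steepest direction. \qed

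\end{document}
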